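# Deducing Truth from Conspiring Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nötzel and Swetly showed that three agents who report on a hidden event through independent, unknown, invertible channels reveal its distribution up to a permutation. We determine how far independence can be given up.

Let the event take a known number $L$ of values, each with positive probability. Let every agent conspire with at most $\Delta$ others, in the sense of an unknown dependency graph. Let every channel have distinct columns and rank at least $r\ge2$. We ask how many agents are needed, in the worst case, for the joint distribution of their reports to determine the source and the channels up to a permutation.

For $r=L$ the answer is exactly $4\Delta+3$ if $\Delta$ is even and $4\Delta+1$ if $\Delta$ is odd, although $2\Delta+3$ agents suffice when the graph is known. For $r<L$ it is exactly $2(L-r+1)(\Delta+1)+1$, whether the graph is known or not. All lower bounds are attained by agents who merely share random secrets in pairs.

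## I. Introduction

How many witnesses do we need if some of them have talked to each other, and we do not know which?

In the dependent component systems of Nötzel and Swetly [1], an event is drawn from an unknown distribution $p$ and passed to $K$ agents. Each agent reports it through an unknown channel. If the channels are invertible, three agents suffice to recover $p$ up to a permutation. Channels that are not invertible can be "activated" by using enough of them in parallel. Both statements assume that the agents do not conspire, that is, that their reports are independent given the event.

We allow each agent to conspire with up to $\Delta$ others. An observer who is told the conspiracy graph can select agents who are independent and ignore the rest. An observer who is not told has to compare explanations with *different* graphs, and in such a comparison each agent may have $2\Delta$ suspected partners. One therefore expects ignorance of the graph to cost a factor of two, just as an error costs two erasures in coding theory. This expectation is right for only one value of the rank.

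*Our main result is the exact worst-case number of agents for strictly positive sources on $L$ letters and channels with distinct columns and rank at least $r$. For $r=L$, ignorance of the graph raises this number from $2\Delta+3$ to $4\Delta+2+(-1)^\Delta$. With one agent fewer, any two such sources can produce identical reports. For every $2\le r<L$, ignorance of the graph costs no additional agent.*

**Outline of the paper.** Section II contains the notation and three tools, and Section III defines the model. Section IV states the threshold, the construction behind the lower bound, and bounds on the number of competing sources below the threshold. The proofs follow in Section V. The appendix treats conspiracies made of coalitions, and Section VII lists open problems.

### A. Historical notes and connections to other approaches

The case $\Delta=0$ is known. Three invertible channels suffice by Kruskal's theorem [2], whose use in latent class models was developed by Allman, Matias and Rhodes [3]. For channels with distinct columns, $2L-1$ agents suffice by Sidiropoulos and Bro [4], and binomial mixtures show that this is sharp [5]. The bound $2(L-r)+3$ for intermediate ranks follows quickly from the splitting theorem of Lovitz and Petrov [6], which is our main algebraic tool. Our lower bound for $r<L$ is an adaptation of the binomial example.

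Dependent agents have been studied under other assumptions. Jaffe et al. [7] and Bowers and Culpepper [8] divide the agents into disjoint groups, and the latter prove generic identifiability. Anandkumar et al. [9] and Varma et al. [10] learn unknown Markov random fields with a hidden label under additional structural and nondegeneracy conditions. We know of no earlier worst-case threshold for an unknown graph of bounded degree. The two main new steps here are the lower bound for $r=L$ and the upper bound for $r<L$.

We borrow the link between dependency graphs and cumulants from Janson [11], and the square-free generating functions from Sturmfels and Zwiernik [12]. The exchange argument in Lemma 4 goes back to Fink and Jacobson (see [13]) and is related to Lovász's decomposition theorem [14]. The "perfect conspiracy" of [1] is a different notion from ours: it concerns independent channels with a common kernel.

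## II. Notation, motivation and multilinear framework

### A. Notation

We write $[L]=\{1,\dots,L\}$. The probability distributions on $[L]$ form the set $\mathfrak P([L])$, and the strictly positive ones form $\mathfrak P_>([L])$. The point mass at $x$ is $\delta_x$, and $\mathbf 1$ is the all-ones vector. A channel $W$ is a column-stochastic matrix with columns $W(\delta_x)$. We call it *invertible* if these columns are linearly independent.

Signed measures on $[L']^K$ are identified with tensors in $(\mathbb R^{L'})^{\otimes K}$. The marginal of $P$ on $A\subset[K]$ is $P^A$.

### B. Problem statement

Suppose that
$$\sum_{x=1}^Lp(x)P_x=\sum_{x=1}^Lp'(x)P'_x, \tag{1}$$
where the dependencies within the $P_x$ are confined to a graph $G$ on $[K]$, and those within the $P'_x$ to a graph $G'$. Both graphs have maximum degree at most $\Delta$. Must $p'$ be a permutation of $p$?

The obvious approach looks for $2(L-r)+3$ agents that are pairwise non-adjacent in both graphs. Greedy selection finds them once
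$$K\ge 2(L-r+1)(2\Delta+1)+1, \tag{2}$$
and for even $\Delta$ no smaller $K$ guarantees that they exist. We will see that (2) is essentially sharp for $r=L$, and is otherwise too large by a factor approaching two as $\Delta$ grows.

### C. Multilinear framework

The splitting theorem [6] concerns a finite family of at least two nonzero product tensors with $g\ge2$ factors, whose $j$-th factors span a space of dimension $d_j$. It states that if the family spans a space of dimension at most $\sum_j(d_j-1)$, then it can be divided into two nonempty parts whose spans meet only in $0$. We use the following consequence.

**Lemma 1 (Lovitz–Petrov).** *If $n$ nonzero product tensors sum to zero and no nonempty proper subfamily does, then $n-2\ge\sum_{j=1}^g(d_j-1)$.*

Indeed, their span has dimension at most $n-1$, and both parts of a splitting would sum to zero.

The second tool is a standard form of activation.

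**Lemma 2.** *Let $v_1,\dots,v_m$ be probability vectors spanning a space of dimension $d$, and let $w_1,\dots,w_m$ be distinct probability vectors. Then the $v_x\otimes w_x$ span a space of dimension at least $\min\{m,d+1\}$.*

*Proof.* Summing over the second factor shows that every linear relation among the $v_x\otimes w_x$ is a relation among the $v_x$. If $d<m$, choose a nonzero relation $\gamma$ among the $v_x$ with minimal support. This support has at least two elements.

If $\gamma$ were also a relation among the $v_x\otimes w_x$, then for each $y$ the vector $(\gamma_xw_x(y))_x$ would be a relation among the $v_x$. By minimality it would be a multiple of $\gamma$. So $w_x$ would be constant on the support of $\gamma$, a contradiction. ∎

The third tool is a system of coordinates. Consider the commutative real algebra with generators $z_{k,y}$, for $k\in[K]$ and $y\in[L'-1]$, and relations $z_{k,y}z_{k,y'}=0$ for all $k,y,y'$. Put $z_{k,L'}=0$. The map
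$$P\mapsto\hat P=\sum_{y_1,\dots,y_K}P(y_1,\dots,y_K)\prod_{k=1}^K(1+z_{k,y_k})$$
is a linear bijection from the signed measures onto this algebra, being a tensor product of $K$ bijections. The constant term of $\hat P$ is the mass of $P$. The linear terms record the marginals of the single agents.

For $P$ of mass one, the series $\log\hat P$ is finite. If $\mu$ is a nonzero monomial of degree at least two, its coefficient in $\log\hat P$ is the *cumulant* $\kappa_\mu(P)$. The set of agents occurring in $\mu$ is denoted $S_\mu$. We need three properties.

- **(C1)** $\kappa_\mu(P)$ is the coefficient of $\mu$ in $\hat P$, plus a polynomial in the coefficients of monomials of lower degree.
- **(C2)** For a tensor product of measures on disjoint sets of agents, the logarithms add.
- **(C3)** Let $N_\theta=\theta\,\mathrm{Id}+(1-\theta)\mathbf 1\mathbf 1^\top/L'$. Then $\kappa_\mu(N_\theta^{\otimes K}P)=\theta^{|S_\mu|}\kappa_\mu(P)$.

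The first two are immediate. For the third, note that $N_\theta$ replaces $1+z_{k,y}$ by $(1+\theta z_{k,y})\big(1+\frac{1-\theta}{L'}\sum_{y'}z_{k,y'}\big)$. The second factor contributes only linear terms to the logarithm.

## III. Definitions

**Definition 1 (Conspiracy graph).** A *system* consists of a source $p\in\mathfrak P_>([L])$ and distributions $P_1,\dots,P_L\in\mathfrak P([L']^K)$, for some finite $L'$. Its *output* is $\sum_xp(x)P_x$. The channel of agent $k$ is given by $W_k(\delta_x)=P_x^{\{k\}}$. A graph $G$ on $[K]$ is a *conspiracy graph* of the system if
$$P_x^{A\cup B}=P_x^A\otimes P_x^B\qquad\text{for all }x\in[L]$$
whenever $A,B$ are disjoint and no edge joins them.

Our examples will obey a more restrictive and concrete model.

**Definition 2 (Secrets).** A system is *generated by secrets on $G$* if it arises as follows. Every edge carries a finite string of fair coins. All coins are independent of each other and of the event. Each agent draws a report, using private randomness, from a distribution that depends only on the event and on the coins of that agent's own edges.

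In this case $G$ is a conspiracy graph, because disjoint sets of agents with no edge between them see disjoint sets of coins.

**Definition 3.** For $2\le r\le L$, the class $DCS_\Delta(L,K,r)$ consists of the systems that have a conspiracy graph of maximum degree at most $\Delta$, and whose channels all have distinct columns and rank at least $r$. Two systems are *equivalent* if there is a single permutation $\tau$ of $[L]$ with
$$p(x)=p'(\tau x),\qquad W_k(\delta_x)=W_k'(\delta_{\tau x})\qquad\text{for all }x,k.$$

Equivalence concerns the objects recovered in [1], namely the source and the individual channels. We do not try to recover all correlations among the conspirators.

## IV. Main results, examples

Set
$$K_0=2(L-r+1)(\Delta+1)+1,\qquad
K^*=\begin{cases}K_0&\text{if }r<L,\\ 4\Delta+3&\text{if }r=L\text{ and }\Delta\text{ is even},\\ 4\Delta+1&\text{if }r=L\text{ and }\Delta\text{ is odd}.\end{cases}$$

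**Theorem 1 (The exact number of agents).** *Let $2\le r\le L$ and $\Delta\ge0$.*

1. *If $K\ge K^*$, any two systems in $DCS_\Delta(L,K,r)$ with the same output are equivalent.*
2. *If $1\le K<K^*$, there are two systems in $DCS_\Delta(L,K,r)$ with the same output whose sources are not permutations of each other. They have $L'=r$ and are generated by secrets on graphs of maximum degree at most $\Delta$.*
3. *If the two systems are required to use the same graph, both statements hold with $K_0$ in place of $K^*$, also for $r=L$.*

**Remark 1.** For $L\ge3$, raising the rank from $L-1$ to $L$ saves $2\Delta+2$ agents when the graph is known. When it is unknown, the saving is only two or four agents, however large $\Delta$ is.

The lower bound for $r=L$ comes from the following construction.

**Theorem 2 (Complementary conspiracies).** *Let $[K]$ be the disjoint union of nonempty sets $I$ and $J$. Let $G_1,\dots,G_\ell$ be graphs on $[K]$ such that every pair of agents inside $I$, and every pair inside $J$, is non-adjacent in at most one of them. Then for any $p_1,\dots,p_\ell\in\mathfrak P_>([L])$ there are $\ell$ systems with a common output, with $L'=L$ and invertible channels, such that system $\alpha$ has source $p_\alpha$ and is generated by secrets on $G_\alpha$.*

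*Moreover, fix $p_1$ and invertible $L\times L$ channels $W_1,\dots,W_K$ with positive entries. If $p_2,\dots,p_\ell$ are sufficiently close to $p_1$, the first system can be given exactly these channels.*

For distant sources the construction uses weak agents. The second statement shows that exact identification also fails when the true agents are almost always right.

**Example 1 ($\Delta=2$).** Seat ten agents at two round tables of five. In one explanation, everyone conspires with their two neighbours. In the other, everyone conspires with the two remaining people at their table. By Theorem 2, these explanations can have any two strictly positive sources and still give the same output. The thresholds are as follows.

| Rank $r\geq 2$ | Graph known | Graph unknown | Bound (2) |
|---|---|---|---|
| $L$ | 7 | 11 | 11 |
| $L-1$ | 13 | 13 | 21 |
| $L-2$ | 19 | 19 | 31 |

Now add a third table of three mutual conspirators. No four of the thirteen agents are pairwise non-adjacent in both graphs, whereas the independent model requires five at rank $L-1$. Theorem 1 nevertheless excludes any ambiguity.

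For invertible channels we can also count the competing sources between the two thresholds.

**Theorem 3 (The number of possible truths).** *Let $L,K\ge2$. Let $N$ be the supremum of the number of sources, counted up to permutation, that belong to systems in $DCS_\Delta(L,K,L)$ with one common output. If $K\le2\Delta+2$, then $N=\infty$. If $K\ge2\Delta+3$, put*
$$\Lambda=\Big\lfloor\frac{K-2}{K-2\Delta-2}\Big\rfloor .$$
*Then $N\le2\Lambda-1$, and $N\ge\Lambda$ whenever $4$ divides $K$.*

## V. Proofs

We first prove three lemmas, and then the theorems in the order of their statement. Throughout, $c=L-r$.

Call a signed measure $P$ of mass one *$G$-connected* if $\kappa_\mu(P)=0$ whenever $S_\mu$ induces a disconnected subgraph of $G$.

**Lemma 3 (From cumulants to secrets).** *For given $K,L'$ and $\eta>0$ there is an $\varepsilon>0$ with the following property. Let $P_1,\dots,P_L$ be $G$-connected, with all entries of their single-agent marginals at least $\eta$ and all cumulants at most $\varepsilon$ in absolute value. Then they are probability distributions generated by secrets on $G$.*

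*Consequently, for arbitrary $G$-connected $P_1,\dots,P_L$, the measures $N_\theta^{\otimes K}P_x$ are probability distributions generated by secrets on $G$ for all sufficiently small $\theta>0$.*

*Proof.* Let $\mu=\prod_{k\in S_\mu}z_{k,y(k,\mu)}$ range over the monomials of degree at least two for which $S_\mu$ is connected in $G$. For each $\mu$, choose a spanning tree of $S_\mu$ in $G$ and place a new independent fair sign on each tree edge. Let $\sigma_{k,\mu}$ be the product of these signs over the tree edges at $k$.

The product of $\sigma_{k,\mu}$ over all $k\in S_\mu$ equals one. The product over a nonempty proper subset has mean zero, since some tree edge leaves that subset.

Fix $x$. Choose real numbers $\beta_{k,\mu}$, $k\in S_\mu$, of equal absolute value and with product $\kappa_\mu(P_x)$. On the event $x$, let agent $k$ report according to
$$P_x^{\{k\}}+\sum_{\mu:\,k\in S_\mu}\beta_{k,\mu}\sigma_{k,\mu}\big(\delta_{y(k,\mu)}-\delta_{L'}\big).$$
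This is a probability distribution if $\varepsilon\le1$ and $(L')^K\varepsilon^{1/K}\le\eta$.

Put $\lambda_k=\sum_yP_x^{\{k\}}(y)z_{k,y}$. Products of two variables of the same agent vanish. So, given the signs, the transform of the joint law of the reports is
$$\prod_k(1+\lambda_k)\prod_\mu\prod_{k\in S_\mu}\big(1+\beta_{k,\mu}\sigma_{k,\mu}z_{k,y(k,\mu)}\big).$$
Averaging over the signs gives
$$\prod_k(1+\lambda_k)\prod_\mu\big(1+\kappa_\mu(P_x)\mu\big)=\exp\Big(\sum_k\lambda_k+\sum_\mu\kappa_\mu(P_x)\mu\Big)=\hat P_x .$$
This proves the first statement. The second follows from (C3), since the single-agent marginals tend to the uniform distribution as $\theta\to0$. ∎

Now let $G,G'$ have maximum degree at most $\Delta$. Let $G+G'$ be the multigraph in which an edge common to both graphs is counted twice. Call $T\subset[K]$ *sparse* if it induces a subgraph of $G+G'$ of maximum degree at most one.

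A sparse set thus consists of isolated agents and isolated pairs, and each pair is non-adjacent in one of the two graphs. Admitting these pairs is what improves on (2).

**Lemma 4.** *Every agent $k$ belongs to a sparse set $T$ with $|T|\ge K/(\Delta+1)$ such that every agent outside $T$ has a neighbour in $T$.*

*Proof.* All edges and neighbours refer to $G+G'$. Let $R$ consist of the agents other than $k$ and its neighbours, so that $K\le|R|+2\Delta+1$. Among the largest sparse subsets of $R$, choose $T_0$ with the fewest edges.

Every $w\in R\setminus T_0$ has at least two edges to $T_0$. If it had none, or a single edge to an isolated member of $T_0$, we could add it. If it had a single edge to a member of a pair, we could put $w$ in that member's place and reduce the number of edges. Hence $2(|R|-|T_0|)\le2\Delta|T_0|$, that is, $|R|\le(\Delta+1)|T_0|$.

Suppose some neighbour $k'$ of $k$ has exactly one edge to $T_0\cup\{k\}$. Then $T=T_0\cup\{k,k'\}$ is sparse, and
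$$K\le(\Delta+1)|T_0|+2\Delta+1\le(\Delta+1)|T|.$$
Otherwise take $T=T_0\cup\{k\}$. Every agent outside $T$ now has at least two edges to $T$, so $2(K-|T|)\le2\Delta|T|$. In both cases every outside agent has a neighbour in $T$. ∎

**Lemma 5.** *Let two systems in $DCS_\Delta(L,K,r)$, with conspiracy graphs $G$ and $G'$, have the same output. Suppose that either*

- *$c=0$ and $T$ consists of three agents that are pairwise non-adjacent in $G+G'$, or*
- *$c\ge1$ and $T$ is sparse with $|T|\ge2c+3$.*

*Then there is a permutation $\tau$ such that, for all $x$,*
$$p(x)=p'(\tau x),\qquad P_x^T=(P'_{\tau x})^T=\bigotimes_{k\in T}W_k(\delta_x).$$

*Proof.* Call the connected components of $T$ in $G+G'$ *blocks*. Let there be $s$ single agents, $u$ pairs that are non-adjacent in $G$, and $v$ pairs that are non-adjacent in $G'$. The number of blocks is $g=s+u+v$, and $|T|=s+2u+2v$.

In both systems the blocks are mutually independent given the event. The marginal of (1) on $T$ is therefore a vanishing sum of $2L$ nonzero product tensors with $g$ factors. Partition it into minimal vanishing subsums.

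Consider one subsum, with $a$ terms from the first system and $b$ from the second. Positivity gives $a,b\ge1$, and Lemma 1 gives
$$a+b-2\ge\sum_{j=1}^g(d_j-1). \tag{3}$$
We show that $a=b=1$ in every subsum. If $c=0$, then $g=3$ and $d_j\ge\max\{a,b\}$, so this follows at once from (3).

Let $c\ge1$. Then $g\ge\lceil|T|/2\rceil\ge c+2$. For $m\ge2$, any $m$ columns of a channel span a space of dimension at least
$$\rho(m)=\max\{2,m-c\}.$$
The same bound holds for a block, since taking a marginal cannot increase the dimension. If $m\ge3$, then $\rho(m)<m$, and Lemma 2 raises the bound to $\rho(m)+1$ for an independent pair.

Suppose that $a\ge b$ and $a\ge2$, and put $e=\rho(a)-1$. We have the following bounds.

- Every block has $d_j-1\ge e$.
- If $a\ge3$, each of the $u$ pairs has $d_j-1\ge\rho(a)=e+1$.
- If $b\ge3$, each of the $v$ pairs has $d_j-1\ge\rho(b)$.

*Case 1: $a\ge c+3$.* Here $e=a-c-1\ge2$, so
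$$a+b-2\le2a-2=2e+2c\le(c+2)e\le ge\le\sum_j(d_j-1).$$
By (3), equality holds throughout. Thus $b=a$, $g=c+2$, and every $d_j-1$ equals $e$. The bounds for pairs force $u=v=0$. But then $g=|T|\ge2c+3$, a contradiction.

*Case 2: $a\le c+2$ and $b\ge3$.* The right side of (3) is at least $s+2u+2v\ge2c+3$. The left side is at most $2c+2$, again a contradiction.

*Case 3: $a\le c+2$ and $b\le2$.* Now
$$a+b-2\le a\le c+2\le g\le\sum_j(d_j-1).$$
Equality gives $a=c+2\ge3$, $b=2$, $g=c+2$, and $d_j=2$ for all $j$. Hence $u=0$. Since $g<|T|$, we also have $v>0$.

By symmetry, any subsum with $(a,b)\ne(1,1)$ therefore satisfies either $a>b$ and $u=0<v$, or $a<b$ and $v=0<u$. The numbers $u,v$ do not depend on the subsum, so only one of these types can occur. But the differences $a-b$ add up to $L-L=0$ over all subsums. Hence neither type occurs.

The subsums now define a permutation $\tau$ with $p(x)P_x^T=p'(\tau x)(P'_{\tau x})^T$. Comparing masses gives $p(x)=p'(\tau x)$. Each pair is independent in one of the two systems, and hence in both. This gives the product formula. ∎

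**Proof of Theorem 1.** We begin with sufficiency. Take two systems with the same output and with graphs $G,G'$.

Suppose that $p(x)=p'(\tau x)$ and $P_x^B=(P'_{\tau x})^B$ for all $x$, and that these $L$ marginals are linearly independent. If an agent $k\notin B$ has no edge to $B$ in either graph, then (1) gives
$$\sum_xp(x)\,P_x^B\otimes\big(W_k(\delta_x)-W_k'(\delta_{\tau x})\big)=0 .$$
It follows that
$$W_k(\delta_x)=W_k'(\delta_{\tau x})\qquad\text{for all }x. \tag{4}$$

*Sufficiency for $r<L$.* Let $K>2(c+1)(\Delta+1)$. By Lemma 4, each agent $k$ lies in a sparse set of size at least $2c+3$. Lemma 5 provides a permutation $\tau_k$ that matches the sources and satisfies (4). Since the columns of $W_k'$ are distinct, (4) determines $\tau_k$. It remains to show that all $\tau_k$ agree.

Suppose they do not, and group the agents into classes according to $\tau_k$. Choose an agent in a class of size at most $K/2$, and let $T$ be its set from Lemma 4. Write $t=|T|\ge2c+3$. By Lemma 5, $T$ lies within this class.

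By Lemmas 5 and 2, any $c+1$ agents of $T$ form a set $B$ with linearly independent marginals $P_x^B$. In view of (4), an agent of another class has at most $c$ non-neighbours in $T$, and hence at least $t-c$ neighbours there. There are at least $K/2$ such agents, and every agent outside $T$ has at least one neighbour in $T$. Counting the edges that leave $T$ gives
$$2\Delta t\ge(K-t)+\tfrac K2(t-c-1).$$
Consequently
$$(2\Delta+1)t\ge\tfrac K2(t-c+1)>(\Delta+1)(c+1)(t-c+1)\ge2(\Delta+1)t ,$$
where the last step uses $(c+1)(t-c+1)-2t=(c-1)(t-c-1)\ge0$. This is a contradiction.

*Sufficiency for $r=L$.* Let $H$ be the graph of pairs that are non-adjacent in both $G$ and $G'$. It suffices to show that $H$ is connected and contains a triangle. Lemma 5 then applies to the triangle, and (4), with $B$ a single agent, carries its permutation along the edges of $H$.

The minimum degree of $H$ is at least $K-1-2\Delta$. For $K\ge4\Delta+1$ this is at least $(K-1)/2$, so $H$ is connected. For $K\ge4\Delta+3$ it exceeds $K/2$, so the ends of any edge have a common neighbour.

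Now let $\Delta$ be odd and $K\ge4\Delta+1$, and suppose that $H$ has no triangle. If some agent has $2\Delta+1$ neighbours in $H$, then all $\Delta(2\Delta+1)$ pairs among them are edges of $G$ or $G'$. This number is odd, and each graph supplies at most half of it, which is impossible. So all degrees in $H$ are at most $2\Delta$. This forces $K=4\Delta+1$ and makes $G$ regular of degree $\Delta$, which is impossible because $K\Delta$ is odd.

Finally, if $G=G'$ and $K\ge K_0=2\Delta+3$, the minimum degree of $H$ is at least $K-1-\Delta>K/2$. So $H$ is again connected and contains a triangle.

*Necessity of $K_0$, with a common graph.* Deleting agents preserves a counterexample, so it suffices to treat $K=(2c+2)(\Delta+1)$. Here any $c\ge0$ is allowed.

Put $n=2c+3$. For small $\eta>0$, let $t_j=j\eta$ for $0\le j<n$ and $t_n=1$, and set $\omega_j=\prod_{i\ne j}|t_j-t_i|^{-1}$. The formula for the $n$-th divided difference gives
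$$\sum_{j\text{ even}}\omega_jf(t_j)=\sum_{j\text{ odd}}\omega_jf(t_j)\qquad\text{for all polynomials with }\deg f\le2c+2. \tag{5}$$
As $\eta\to0$, the number $\eta^{n-1}\omega_j$ tends to $1/(j!\,(n-1-j)!)$ for $j<n$, and to zero for $j=n$. So for small $\eta$, the weight $\omega_{c+1}$ is strictly larger than all the others.

The first system has one letter for each even $j$, and the second has one for each odd $j$. Letter $j$ has weight $\omega_j$ and channel column $t_j\delta_1+(1-t_j)\delta_2$. Give both systems $r-2$ further letters of weight one, with columns $\delta_3,\dots,\delta_r$. Each system now has $L$ letters and a channel of rank $r$ with distinct columns.

By (5), the total weights agree, and after normalization $2c+2$ independent uses of the respective channels give the same output. The multisets of weights differ, so the sources are not permutations of each other.

Replace each agent by a clique of $\Delta+1$ agents who all give the same report. By (C2), the resulting distributions are $G$-connected for this union $G$ of cliques. Apply $N_\theta$ to every report, with $\theta>0$ small. This preserves the equality of outputs, the ranks and the distinctness of columns. By Lemma 3, both systems are then generated by secrets on $G$.

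*Necessity of $K^*$ for $r=L$.* We apply Theorem 2, whose proof below is independent of the present one, to two sources that are not permutations of each other. No edges run between $I$ and $J$. Within each of these sets, $G_2$ is the complement of $G_1$.

- For even $\Delta$, take $|I|=|J|=2\Delta+1$. Arrange each set on a cycle, and let $G_1$ join agents at distance at most $\Delta/2$.
- For odd $\Delta$, take $|I|=|J|=2\Delta$. On each set let $G_1$ be complete bipartite with parts of size $\Delta$.

In both cases all degrees are at most $\Delta$ and $K=K^*-1$. ∎

**Proof of Theorem 2.** We first solve the problem with signed measures and then restore positivity. Let $D_\alpha=\operatorname{diag}(p_\alpha)$, and define
$$M_\alpha=\mathrm{Id}+(p_1-p_\alpha)\mathbf 1^\top,\qquad M'_\alpha=D_1(M_\alpha^{-1})^\top D_\alpha^{-1}.$$
The inverse exists because $(M_\alpha-\mathrm{Id})^2=0$. The columns of $M_\alpha$ sum to one. Since $M_\alpha p_\alpha=p_1$, so do those of $M_\alpha'$. Moreover,
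$$M_\alpha D_\alpha(M'_\alpha)^\top=D_1 . \tag{6}$$

Fix invertible $L\times L$ channels $W_1,\dots,W_K$. We construct signed measures $F_1,\dots,F_L$ of mass one on $[L]^I$, with $F_s^{\{k\}}=W_k(\delta_s)$, such that
$$Q_{\alpha,x}=\sum_sM_\alpha(s,x)F_s$$
is $G_\alpha$-connected for every $\alpha$ and $x$.

The key fact is that *a set $S\subset I$ with at least two elements is disconnected in at most one of the graphs*. Indeed, suppose $S$ splits into two nonempty parts with no edge of $G_\alpha$ between them. Every other graph then contains all edges between these parts, and so is connected on $S$.

For a monomial $\mu$ of degree at least two with $S_\mu\subset I$, let $\alpha(\mu)$ be the index of the graph in which $S_\mu$ is disconnected. If there is no such graph, put $\alpha(\mu)=1$.

The constant and linear terms of the $\hat F_s$ are prescribed. We choose the other coefficients in order of increasing degree. Let $f_s$ be the coefficient of $\mu$ in $\hat F_s$, and let $\alpha=\alpha(\mu)$. By (C1),
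$$\kappa_\mu(Q_{\alpha,x})=\sum_sM_\alpha(s,x)f_s+R_x\qquad(x\in[L]),$$
where $R_x$ is a polynomial in the entries of $M_\alpha$ and the coefficients of lower degree. Since $M_\alpha$ is invertible, exactly one choice of $(f_s)$ makes these $L$ cumulants vanish. Later choices do not affect them. When all monomials have been treated, every $Q_{\alpha,x}$ is $G_\alpha$-connected.

Repeat the construction on $J$ with the matrices $M_\alpha'$, obtaining $F_s'$ and $Q'_{\alpha,x}$. Put $P_{\alpha,x}=Q_{\alpha,x}\otimes Q'_{\alpha,x}$. These measures are $G_\alpha$-connected by (C2). By (6),
$$\sum_xp_\alpha(x)P_{\alpha,x}=\sum_sp_1(s)\,F_s\otimes F_s' ,$$
which does not depend on $\alpha$. The marginals of agent $k$ in system $\alpha$ are the columns of the invertible matrix $W_kM_\alpha$ if $k\in I$, and of $W_kM_\alpha'$ if $k\in J$.

For the first statement, apply $N_\theta^{\otimes K}$ to all systems with one sufficiently small $\theta>0$. The outputs still agree, and the marginal matrices remain invertible. Lemma 3 shows that system $\alpha$ now consists of probability distributions generated by secrets on $G_\alpha$.

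For the second statement, note that every coefficient in the recursion depends continuously on $p_2,\dots,p_\ell$. When all sources equal $p_1$, we have $M_\alpha=M'_\alpha=\mathrm{Id}$, and the recursion makes every cumulant zero. For nearby sources the cumulants are therefore small, and the marginals are close to the positive columns of the $W_k$. Lemma 3 then applies without added noise. Since $M_1=M_1'=\mathrm{Id}$, the first system has the prescribed channels. ∎

**Proof of Theorem 3.** If $K\le2\Delta+2$, choose $I$ and $J$ of size at most $\Delta+1$, and let every $G_\alpha$ consist of the cliques on these two sets. Theorem 2 applies for every $\ell$, so $N=\infty$.

Let $K\ge2\Delta+3$. Consider $\ell$ systems with a common output, no two of whose sources are permutations of each other. Let $H_\alpha$ be the complement of the conspiracy graph of system $\alpha$. By Lemma 5, no two of the $H_\alpha$ share a triangle.

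Every edge of $H_\alpha$ lies in at least $K-2-2\Delta$ triangles of $H_\alpha$, while a pair of agents lies in only $K-2$ triples. Each pair therefore belongs to at most $\Lambda$ of the $H_\alpha$. Counting edges gives
$$\ell\,\frac{K(K-1-\Delta)}2\le\Lambda\binom K2 .$$
Since $K-1-\Delta>(K-1)/2$, we obtain $\ell<2\Lambda$.

If $4$ divides $K$, take $|I|=|J|=n=K/2$. As $n$ is even, the complete graph on $n$ vertices decomposes into $n-1$ perfect matchings. Form $\Lambda$ disjoint collections of $n-1-\Delta$ matchings each. On both $I$ and $J$, let $G_\alpha$ be the complete graph with the $\alpha$-th collection removed. These graphs have degree $\Delta$ and satisfy the hypothesis of Theorem 2. Hence $N\ge\Lambda$. ∎

## VI. Appendix: Conspiracies made of coalitions

Suppose that each agent belongs to at most $d$ unknown coalitions, each with at most $t$ members. The conspiracy graph joins agents who share a coalition.

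**Proposition 1.** *Among such systems with $L\ge2$ letters and invertible channels, the output determines the source up to a permutation if $K>2(2d-1)t$. This is sharp if $d=1$, or if $2d-1$ is a prime power dividing $t$.*

*Proof.* Compare two systems. Add one-member coalitions so that each agent belongs to exactly $d$ coalitions of each system. Form a hypergraph whose vertices are the coalitions of the two systems, kept distinct, and in which each agent contributes the edge consisting of its $2d$ coalitions.

Giving each agent weight $1/t$ shows that the fractional matching number satisfies $\nu^*\ge K/t$. If the sources are not permutations of each other, Lemma 5 shows that the matching number satisfies $\nu\le2$.

For $d=1$ the hypergraph is a bipartite graph, so $\nu^*=\nu$. For $d\ge2$ we use Füredi's theorem [15]: an $m$-uniform hypergraph with $m\ge3$ that contains no projective plane of order $m-1$ has $\nu^*\le(m-1)\nu$. Our hypergraph contains no such plane. Indeed, assigning $+1$ and $-1$ to the coalitions of the two systems gives sum zero on every edge, whereas the incidence matrix of a projective plane is nonsingular. In both cases $K\le2(2d-1)t$.

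For sharpness with $d=1$, apply Theorem 2 to two coalitions of size $t$. Otherwise take an affine plane of order $q=2d-1$ and place $t/q$ agents at each point. Its lines are coalitions of size $t$, and they fall into $2d$ parallel classes. Give $d$ classes to each system. Any two of the $qt$ agents are then adjacent in at least one of the two graphs. Theorem 2 applies with two copies of this arrangement as $I$ and $J$. ∎

For $d=1$ and $t=\Delta+1$, the threshold is $2\Delta+3$, as for a known graph. The doubling in Theorem 1 therefore requires overlapping conspiracies.

## VII. Open problems

*Stability.* Our results concern the exact output distribution. How many observations are needed at $K=K^*$, and how does the distance between confusable sources grow as $K$ falls below it?

*Unknown alphabet size.* For $r<L$, the last step of Lemma 5 uses that both sources have exactly $L$ letters. We do not know the threshold for $\Delta>0$ when $L$ is only an upper bound.

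*Counting truths.* Theorem 3 leaves a factor of less than two when $4$ divides $K$. Is its lower bound exact?
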